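\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\fbox{}\vspace*{2mm}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\blockdiag}{\mathrm{blkdiag}}
\newcommand{\tr}{{\rm T}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
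\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A parallel-in-time two-sided preconditioning for non-local evolutionary Dirichlet problems on arbitrary subsets of a uniform space-time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel-in-time preconditioners based on fast transforms are designed for rectangular domains. Lin, Ng and Zhi left open how to treat an irregular domain for the non-local evolutionary equation with weakly singular kernel. We solve this problem for Dirichlet conditions, allowing the unknowns to occupy any subset of a uniform space-time grid. Our main theorem concerns a multilevel circulant matrix with nonpositive off-diagonal entries and zero row sums, which need not be symmetric. Take any principal submatrix and add any nonnegative diagonal matrix. If the result is invertible, we give an explicit two-sided preconditioner for which its condition number is bounded by an absolute constant. Each side is a sum of circulant filters scaled by survival probabilities of a random walk, which runs in opposite directions on the two sides. For a constant diffusion coefficient, the bound is therefore uniform over all fixed and moving domains, grids, nonnegative reaction terms and temporal orders $\alpha\in(0,1]$, including the heat equation. For a variable coefficient, the bound is multiplied by the coefficient contrast if the domain and the coefficients do not depend on time. For $\alpha<1$ they may depend on time, at the price of a further factor $1/(\alpha(1-\alpha))$. On an enclosing grid of $n$ points, one iteration takes $\mathcal{O}(n\log^2 n)$ flops and the deterministic set-up takes $\mathcal{O}(n\log^4 n)$ flops, both with polylogarithmic parallel depth. The absolute constant given by our proof is very large.
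\end{abstract}

\section{Introduction}\label{introduction}
Let $\Omega=(0,1)^d$ and let $Q$ be a subset of $\Omega\times(0,T]$. We study the non-local evolutionary problem
\begin{align}
&\partial_t^{\alpha}u=\nabla\cdot(a({\bf x},t)\nabla u)-c({\bf x},t)u+f({\bf x},t),\quad ({\bf x},t)\in Q,\label{pde}\\
&u({\bf x},t)=0,\quad ({\bf x},t)\in(\overline{\Omega}\times(0,T])\setminus Q,\label{bc}\\
&u({\bf x},0)=u_0({\bf x}),\quad {\bf x}\in\Omega.\label{ic}
\end{align}
Here $\partial_t^{\alpha}u=\frac{1}{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}\partial_su\,ds$ for $\alpha\in(0,1)$, and $\partial_t^1=\partial_t$. The coefficients satisfy $0<\check a\le a\le\hat a$ and $c\ge0$. The memory term acts on the function extended by zero as in \eqref{bc}. A fixed irregular domain $\Omega_0$ corresponds to $Q=\Omega_0\times(0,T]$.

Take $N$ time steps of length $\tau=T/N$ and a spatial grid with step-sizes $h_i=1/(J_i+1)$, which has $J=\prod_{i=1}^dJ_i$ interior points. The L1 scheme \cite{sunwu,linxu} replaces $\partial_t^\alpha$ by the lower triangular Toeplitz matrix $\bT$ with first column
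\[
\tau^{-\alpha}(b_0,\,b_1-b_0,\,\ldots,\,b_{N-1}-b_{N-2})^{\tr},\qquad b_j=\frac{(j+1)^{1-\alpha}-j^{1-\alpha}}{\Gamma(2-\alpha)}.
\]
For $\alpha=1$ we put $b_0=1$ and $b_j=0$ for $j\ge1$, which is the backward Euler scheme. Let $\bL_{a,i}$ be the central difference matrix of $-\nabla\cdot(a(\cdot,i\tau)\nabla)$ on $\Omega$, and let $\bL_1$ be that of $-\nabla^2$. These matrices are symmetric, and $\check a\bL_1\preceq\bL_{a,i}\preceq\hat a\bL_1$ in the positive semi-definite order.

Let $\cD$ be the set of space-time grid points in $Q$, and write $[\,\cdot\,]_{\cD}$ for the principal submatrix indexed by $\cD$. The all-at-once system is
\begin{equation}\label{aao}
\bA_a{\bf u}={\bf f},\qquad \bA_a=\big[\bT\otimes\bI_J+\blockdiag(\bL_{a,i})_{i=1}^N\big]_{\cD}+\diag(c).
\end{equation}
We are concerned with solving \eqref{aao}, and we assume nothing about $\cD$ except that it is nonempty. It may have slits, thin channels and holes of all sizes, and it may change abruptly from one time level to the next.

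For the full box, $a=a({\bf x})$ and $c=0$, Lin, Ng and Zhi \cite{lnz} constructed a parallel-in-time (PinT) two-sided preconditioner from sine transforms and triangular Toeplitz inverses. They bounded the condition number by $\hat a/\check a$. Their approach was carried over to space-fractional operators in \cite{zhao,ldh}, again on boxes. It needs a fast diagonalization of the discrete Laplacian, and \cite{lnz} lists irregular domains as an open problem. The PinT method of Neum\"uller and Smears \cite{ns} for $\alpha=1$ allows general spatial meshes. It assumes that spatial preconditioners are available and that the operators at all time levels are spectrally equivalent on one fixed space. A general set $\cD$ does not have this structure.

For symmetric elliptic problems, the use of a rectangular solver on an irregular region goes back to the capacitance matrix method \cite{bdgg}. Multilevel methods for complicated domains are developed in \cite{ky,hs,ys,gwx}. Their analyses use conditions on the domain or on the grid near the boundary, or lose logarithmic factors. For multilevel Toeplitz systems, a preconditioner taken from a single trigonometric matrix algebra cannot in general be optimal \cite{nsv}. On the algebraic side, \eqref{aao} is diagonally dominant by rows and columns, so the solver of Cohen et al.\ \cite{cohen} applies to it. That solver needs no translation invariance. It is randomized and relies on graph sparsification, and its cost is nearly linear in the number of nonzero entries, which is of order $N^2J$ here unless the memory term is first compressed.

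In this paper we show that fast Fourier transforms (FFTs) and diagonal scalings suffice for every $\cD$. For constant $a$, the matrix in \eqref{aao} has the form $\bA=[\bC]_{\cD}+\diag(V)$. Here $V\ge0$, and $\bC$ is a multilevel circulant matrix with nonpositive off-diagonal entries and zero row sums. For any invertible matrix of this form, put
\begin{align*}
&\bK(\bA)=\diag(\bA)^{-1}+\sum_{s}s\,\bW_s\big[(s\bI+\bC)^{-1}(s\bI+\bC)^{-\tr}\big]_{\cD}\bW_s,\\
&\bW_s=\diag\big(s(s\bI+\bA)^{-1}{\bf 1}\big),
\end{align*}
where $s$ is halved repeatedly from the diagonal entry of $\bC$ down to the smallest singular value of $\bA$. Theorem \ref{mainthm} states that $\bK(\bA)$ is spectrally equivalent to $(\bA^{\tr}\bA)^{-1/2}$ with absolute constants. Consequently,
\[
\kappa_2\big(\bK(\bA^{\tr})^{\frac12}\,\bA\,\bK(\bA)^{\frac12}\big)\le\text{an absolute constant},
\]
whatever the stencil, the dimension, the set $\cD$ and the diagonal term are. We know of no earlier transform-based preconditioner with such a bound. Theorem \ref{aaothm} gives the consequences for \eqref{aao}, where variable coefficients cost a factor $\hat a/\check a$ in the time-independent case and a factor $\hat a/(\check a\alpha(1-\alpha))$ in general for $\alpha<1$. Although the weights $\bW_s$ are defined by linear systems on $\cD$, each of these systems is preconditioned by the weights already computed. The whole construction thus has nearly linear cost in $NJ$ (Theorem \ref{costthm}).

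Several ingredients are classical. The sum over scales follows the Bramble--Pasciak--Xu preconditioner \cite{bpx}. Smooth functions are multiplied by a weight in weighted B-spline methods \cite{hrw} and in adaptive aggregation \cite{brezina}. Our weights are shifted landscape functions in the sense of \cite{fm}. Closest in form is the factorization of a Dirichlet heat kernel into the free kernel and two survival probabilities, proved for Lipschitz domains by Varopoulos \cite{var} and for the fractional Laplacian on $\kappa$-fat sets by Bogdan, Grzywny and Ryznar \cite{bgr}. Those estimates are pointwise and need geometric hypotheses. Theorem \ref{mainthm} is an estimate of quadratic forms and needs neither such hypotheses nor symmetry.

The difficulty is the lower bound on $\bK(\bA)$. On an arbitrary set, our approximation estimate (Lemma \ref{jackson}) has exactly the critical order, so it gains nothing from one scale to the next. Moreover, for $\alpha=1$ the symmetric part of $\bA$ does not control its skew part. We show that a weighted filter, taken at a suitably chosen scale, nevertheless gives a descent direction for the energy $y^{\tr}\bA y$. A bounded number of descent steps then supplies the missing gain.

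Section \ref{mainsec} defines the preconditioner and bounds the condition number. Section \ref{implsec} describes the implementation and its cost. Section \ref{exsec} gives examples, and Section \ref{conclsec} discusses the limitations of the results.

\section{A Weighted Two-Sided Preconditioning and Its Condition Number}\label{mainsec}
We first treat a general class of matrices and return to \eqref{aao} at the end of the section.

Let $X$ be a product of finite cyclic groups, that is, a periodic grid, with $n$ points. Vectors are regarded as real functions on $X$, and their products and quotients are taken pointwise. Vectors on a subset of $X$ are extended by zero. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and
\[
\|y\|_{\bB}^2=\ip{y}{\bB y},\qquad |\bB|=(\bB^{\tr}\bB)^{\frac12},\qquad \kappa_2(\bB)=\|\bB\|\,\|\bB^{-1}\|,\qquad \delta_z\phi(x)=\phi(x+z)-\phi(x).
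\]

\begin{assumption}\label{ass}
$\bA=[\bC]_{\cD}+\diag(V)$, where $\emptyset\ne\cD\subset X$, $V:\cD\to[0,\infty)$, and
\[
\bC\phi=-\sum_{z\ne0}k(z)\,\delta_z\phi,\qquad k(z)\ge0,\qquad \omega:=\sum_{z\neq0}k(z)>0.
\]
\end{assumption}

The matrix $\bC$ is diagonalized by the discrete Fourier transform. Its eigenvalues $\ell$ satisfy ${\rm Re}\,\ell\ge0$ and $|\ell|\le2\omega$. In particular, $\|\bC^{\tr}\phi\|=\|\bC\phi\|$ and $\bA+\bA^{\tr}\succeq{\bf O}$. Since $\bC^{\tr}$ has the kernel $k(-z)$, the matrices $\bA^{\tr}$ and $(\bA+\bA^{\tr})/2$ also satisfy Assumption \ref{ass}.

For $s>0$, denote
\[
\bR_s=(s\bI+\bC)^{-1},\quad \bG_s=(s\bI+\bA)^{-1},\quad w_s=s\bG_s{\bf 1},\quad \bW_s=\diag(w_s),\quad \bD=\diag(\omega+V).
\]
Consider a walk that starts at $x$, jumps with the rates $k$, and is killed at rate $V$ and on leaving $\cD$. Then $w_s(x)$ is the probability that it outlives an independent exponential time of rate $s$. We use this only as an interpretation.

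The matrix $s\bI+\bA$ is a strictly diagonally dominant M-matrix and $(s\bI+\bA){\bf 1}\ge s{\bf 1}$, so $0\le w_s\le1$. The equation $(s+\omega+V)w_s=s+\sum_zk(z)w_s(\cdot+z)$ then gives
\begin{equation}\label{wbounds}
\frac{s}{s+\omega+V}\le w_s\le\frac{s+\omega}{s+\omega+V}\le 1\quad\text{on }\cD.
\end{equation}

Put $s_j=2^{-j}\omega$ for $j\in\mathbb{Z}$. For an integer $m\ge0$, define
\begin{equation}\label{Kdef}
\bK_m(\bA)=\bD^{-1}+\sum_{j=1}^{m}s_j\bW_{s_j}\big[\bR_{s_j}\bR_{s_j}^{\tr}\big]_{\cD}\bW_{s_j},\qquad \bK_r=\bK_m(\bA),\quad \bK_l=\bK_m(\bA^{\tr}).
\end{equation}
The two sides have the same filters and differ only in the weights. The two-sided preconditioned form of $\bA{\bf u}={\bf f}$ is
\begin{equation}\label{twosided}
\bK_l^{\frac12}\bA\bK_r^{\frac12}\hat{\bf u}=\bK_l^{\frac12}{\bf f},\qquad {\bf u}=\bK_r^{\frac12}\hat{\bf u}.
\end{equation}
The square roots are not needed in the computation; see Section \ref{implsec}.

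We start with two facts from matrix analysis.

\begin{lemma}\label{matlem}
\begin{description}
\item[(i)] Let $\bB\succ{\bf O}$ commute with $\bY$, where $\bY+\bY^{\tr}\succeq{\bf O}$. Then
\[
\tfrac12(\bB+|\bY|)^2\preceq|\bB+\bY|^2\preceq2(\bB+|\bY|)^2,\qquad \tfrac1{\sqrt2}(\bB+|\bY|)\preceq|\bB+\bY|\preceq\sqrt2(\bB+|\bY|).
\]
\item[(ii)] Let $\bY$ be invertible and $0<c_1\le c_2$. If $c_1|\bY|^{-1}\preceq\bB_r\preceq c_2|\bY|^{-1}$ and $c_1|\bY^{\tr}|^{-1}\preceq\bB_l\preceq c_2|\bY^{\tr}|^{-1}$, then $\kappa_2(\bB_l^{1/2}\bY\bB_r^{1/2})\le c_2/c_1$.
\end{description}
\end{lemma}
\begin{proof}
{\bf (i)} We have $|\bB+\bY|^2=\bB^2+|\bY|^2+\bB(\bY+\bY^{\tr})$. The last term lies between ${\bf O}$ and $\bB^2+|\bY|^2$, and so does $2\bB|\bY|$. This gives the first pair of inequalities. The second follows because the matrix square root is monotone.

{\bf (ii)} By the singular value decomposition, $|\bY^{\tr}|^{-1/2}\bY|\bY|^{-1/2}$ is orthogonal. The remaining factors $\bB_l^{1/2}|\bY^{\tr}|^{1/2}$ and $|\bY|^{1/2}\bB_r^{1/2}$ have their singular values in $[\sqrt{c_1},\sqrt{c_2}]$.
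\end{proof}

For a vector $f$ on $\cD$, the proof of the main theorem compares the quantities
\[
F(s)=\sqrt s\,\|\bG_s^{\tr}f\|,\qquad \Phi(s)=\sqrt s\,\|\bR_s^{\tr}(w_sf)\|.
\]
\emph{In Lemmas \ref{identities}--\ref{lowerlem} we take $\cD=X$.} Their constants do not depend on $V$, so a general set will be reached by letting $V\to\infty$ outside it. Denote
\begin{align*}
&\gamma(\phi,\psi)=\frac12\sum_zk(z)\,\delta_z\phi\,\delta_z\psi,\qquad \cE(\phi)=\ip{\phi}{\bC\phi}=\frac12\sum_zk(z)\|\delta_z\phi\|^2,\\
&E(y)=\ip{y}{\bA y}=\cE(y)+\ip{V}{y^2},\qquad \eta_s(y)=\big(E(y)+s^{-1}\|\bA y\|^2\big)^{\frac12}.
\end{align*}
Expanding $\delta_z(\phi\psi)$ gives the product rule below. The inequality is the same rule for $\bC^{\tr}$.
\begin{equation}\label{product}
\bC(\phi\psi)=\phi\,\bC\psi+\psi\,\bC\phi-2\gamma(\phi,\psi),\qquad \bC^{\tr}(\psi^2)\le2\psi\,\bC^{\tr}\psi.
\end{equation}
When $s$ is fixed, we abbreviate $w=w_s$ and $v=1-w$. Then $0<w\le1$ and
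\begin{equation}\label{weq}
\bA w=sv,\qquad\text{or equivalently}\qquad Vw=sv+\bC v.
\end{equation}

\begin{lemma}\label{identities}
For every $s>0$ and every vector $\phi$,
\begin{align}
&\bA(w\phi)=sv\phi+w\,\bC\phi-2\gamma(w,\phi),\label{id1}\\
&2\ip{\phi}{\bA(w\phi)}\ge\ip{sv+Vw}{\phi^2}\ge0,\label{id2}\\
&\|\gamma(w,\phi)\|^2\le\tfrac s4\,\cE(\phi)+\cE(\phi)^{\frac12}\cE(\bC\phi)^{\frac12}.\label{id3}
\end{align}
\end{lemma}
\begin{proof}
Identity \eqref{id1} follows from \eqref{product} and \eqref{weq}.

Inequality \eqref{id2} is a form of the relative entropy inequality; cf.\ \cite{mmp}. Apply the identity $\bA(w\psi)=\psi\,\bA w-\sum_zk(z)w(\cdot+z)\delta_z\psi$ to $\psi=\phi$ and to $\psi=\phi^2$. This gives
\[
2\phi\,\bA(w\phi)-\bA(w\phi^2)=sv\phi^2+\sum_zk(z)\,w(\cdot+z)(\delta_z\phi)^2\ge sv\phi^2.
\]
Now sum over $X$. The columns of $\bC$ sum to zero, so the entries of $\bA(w\phi^2)$ sum to $\ip{Vw}{\phi^2}$.

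For \eqref{id3}, note that $w\,\bC w\le swv\le s/4$. By \eqref{product}, $2\gamma(w,w)\le s/2+\bC(1-w^2)$. Since $0\le1-w^2\le1$, every vector $\psi$ satisfies
\[
\ip{\gamma(w,w)}{\psi^2}\le\tfrac s4\|\psi\|^2+\tfrac12\ip{1-w^2}{\bC^{\tr}(\psi^2)}\le\tfrac s4\|\psi\|^2+\|\psi\|\,\|\bC\psi\|.
\]
Take $\psi=\delta_z\phi$. As $\gamma(w,\phi)^2\le\gamma(w,w)\gamma(\phi,\phi)$ pointwise and $\delta_z$ commutes with $\bC$, we obtain
\[
\|\gamma(w,\phi)\|^2\le\frac12\sum_zk(z)\Big(\frac s4\|\delta_z\phi\|^2+\|\delta_z\phi\|\,\|\delta_z\bC\phi\|\Big).
\]
The Cauchy--Schwarz inequality gives \eqref{id3}.
\end{proof}

The upper bound on the preconditioner is a direct consequence.

\begin{lemma}\label{upperlem}
For every $f$ and $s>0$, $\;\Phi(s)^2\le144\sum_{i\ge0}2^{-i}F(2^is)^2$.
\end{lemma}
\begin{proof}
For $\sigma\ge s$, let $\Pi_\sigma$ be the orthogonal projection onto the Fourier modes with $|\ell|\le\sigma$. It is a real matrix. If $\phi=\Pi_\sigma\phi$, then $\cE(\phi)\le\sigma\|\phi\|^2$ and $\cE(\bC\phi)\le\sigma^3\|\phi\|^2$. Hence \eqref{id1} and \eqref{id3} give
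\[
\|(\sigma\bI+\bA)(w\phi)\|\le(3+\sqrt5)\sigma\|\phi\|\le6\sigma\|\phi\|.
\]
Since $\ip{wf}{\phi}=\ip{\bG_\sigma^{\tr}f}{(\sigma\bI+\bA)(w\phi)}$, it follows that $\|\Pi_\sigma(wf)\|\le6\sqrt\sigma F(\sigma)$. Finally, $|s+\ell|\ge\max\{s,|\ell|\}$ implies $\bR_s\bR_s^{\tr}\preceq4\sum_{i\ge0}(2^is)^{-2}\Pi_{2^is}$. These two estimates prove the lemma.
\end{proof}

The lower bound takes four lemmas. The first is an approximation estimate.

\begin{lemma}\label{jackson}
For every $y$ and $s>0$,
\[
\sqrt s\,\|v^{\frac12}y\|\le2\eta_s(y),\qquad \sqrt s\,\|y-s\bR_sy\|\le6\eta_s(y).
\]
\end{lemma}
\begin{proof}
Write $\eta=\eta_s(y)$ and $p=y/w$, so that $p=y+vp$. By \eqref{id2},
\[
\ip{sv+Vw}{p^2}\le2E(y)+2\ip{vp}{\bA y}\le2\eta^2+\tfrac s2\|vp\|^2.
\]
As $v^2\le v$, the last term is at most half of the left-hand side. Thus
\begin{equation}\label{pbound}
\ip{sv+Vw}{p^2}\le4\eta^2.
\end{equation}
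The first claim follows because $|y|\le|p|$.

Next put $\phi=s\bR_sy$, $q=y-\phi$ and $\xi=\sqrt s\|q\|$. Then $\bC\phi=sq$ and $(s\bI+\bC)q=\bC y$. Using \eqref{pbound},
\[
\xi^2\le\ip{q}{\bC y}=\ip{q}{\bA y}-\ip{V}{y^2}+\ip{Vw}{p\phi}\le\xi\eta+2\eta\ip{Vw}{\phi^2}^{\frac12}.
\]
By \eqref{weq}, \eqref{product} and $\|\bC^{\tr}\phi\|=s\|q\|$,
\[
\ip{Vw}{\phi^2}\le s\|v^{\frac12}\phi\|^2+2s\|v\phi\|\,\|q\|\le\big(\sqrt s\|v^{\frac12}\phi\|+\xi\big)^2\le(2\eta+2\xi)^2,
\]
where the last step uses the first claim and $\phi=y-q$. Therefore $\xi^2\le5\xi\eta+4\eta^2$, and so $\xi\le6\eta$.
\end{proof}

For $\sigma\ge s$, define the weighted filter $\bS_{s,\sigma}=\sigma\bW_s\bR_\sigma$. It satisfies $\|\bS_{s,\sigma}\|\le1$. Part {\bf (ii)} of the next lemma takes the place of the symmetry of $\bA$.

\begin{lemma}\label{signlem}
Let $y$ be a vector, $s>0$ and $\eta=\eta_s(y)$.
\begin{description}
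\item[(i)] For every $\sigma\ge s$, $\;\|y-\bS_{s,\sigma}y\|\le8\eta/\sqrt s\;$ and $\;\|\bA\bS_{s,\sigma}y\|\le17\sqrt\sigma\,\eta$.
\item[(ii)] For every integer $M\ge2$, there is $\sigma\in[Ms,M^{2M}s]$ with $\ip{y}{\bA\bS_{s,\sigma}y}\ge-96\,\eta^2/\sqrt M$.
\end{description}
\end{lemma}
\begin{proof}
Put $\phi=\sigma\bR_\sigma y$ and $q=y-\phi$. Then $\bS_{s,\sigma}y=w\phi$ and $\bC\phi=\sigma q$. Apply Lemma \ref{jackson} at the scales $s$ and $\sigma$. Since $\eta_\sigma(y)\le\eta$, we get
\begin{equation}\label{three}
\|vy\|\le2\eta/\sqrt s,\qquad \|q\|\le6\eta/\sqrt\sigma,\qquad \|sv\phi\|\le8\sqrt s\,\eta.
\end{equation}
The form $\cE$ is diagonal in the Fourier basis. Hence \eqref{id3} gives, for every vector $g$,
\begin{equation}\label{gammaband}
\|\gamma(w,\sigma\bR_\sigma g)\|^2\le\Big(\frac s4+\sigma\max\Big|\frac{\sigma}{\sigma+\ell}\Big|\cdot\max\Big|\frac{\ell}{\sigma+\ell}\Big|\Big)\cE(g),
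\end{equation}
where the maxima run over the Fourier modes present in $g$. Both maxima are at most $1$.

{\bf (i)} The first bound follows from $y-w\phi=vy+wq$ and \eqref{three}. Since $\cE(y)\le\eta^2$, \eqref{gammaband} gives $2\|\gamma(w,\phi)\|\le\sqrt{5\sigma}\,\eta$. By \eqref{id1} and \eqref{three}, $\|\bA(w\phi)\|\le(8+6+\sqrt5)\sqrt\sigma\,\eta$.

{\bf (ii)} For $\sigma=M^{2i-1}s$ with $i=1,\ldots,M$, the bands $\sigma/M<|\ell|\le M\sigma$ are disjoint. Choose $\sigma$ such that its band carries at most $\cE(y)/M$ of $\cE(y)$. Split $y$ into its parts below, inside and above this band. Below the band, the second maximum in \eqref{gammaband} is at most $1/M$. Above the band, the first maximum is at most $1/M$. Also $s\le\sigma/M$. So for each of the three parts the right-hand side of \eqref{gammaband} is at most $5\sigma\eta^2/(4M)$, and
\[
\|\gamma(w,\phi)\|\le4\eta\sqrt{\sigma/M}.
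\]
Now write $y=\phi+q$ and use \eqref{id1}:
\[
\ip{y}{\bA(w\phi)}=\ip{\phi}{\bA(w\phi)}+\sigma\ip{w}{q^2}+\ip{q}{sv\phi-2\gamma(w,\phi)}.
\]
The first term is nonnegative by \eqref{id2}, and so is the second. By \eqref{three}, the third has absolute value at most
\[
\frac{6\eta}{\sqrt\sigma}\Big(8\sqrt s\,\eta+8\eta\sqrt{\sigma/M}\Big)\le\frac{96\,\eta^2}{\sqrt M}.
\]
This proves the lemma.
\end{proof}

From now on, fix $M=2^{22}$ and $\theta=(1152\,M^M)^{-1}$. Subtracting a small multiple of $\bS_{s,\sigma}y$ lowers the energy by a fixed factor, in a way that can be repeated at the scale $16s$.

\begin{lemma}\label{descent}
Let $s,\mu>0$, and suppose that $E(y)\le\mu^2$ and $\|\bA y\|\le\sqrt s\,\mu/100$. Put $\mu'=(1-\theta/2)^{1/2}\mu$. Then there is $\sigma\in[s,M^{2M}s]$ such that $y'=y-\theta\bS_{s,\sigma}y$ satisfies
\[
E(y')\le\mu'^2,\qquad \|\bA y'\|\le\sqrt{16s}\,\mu'/100.
\]
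\end{lemma}
\begin{proof}
We have $\eta^2:=\eta_s(y)^2\le2\mu^2$. Take $\sigma$ from Lemma \ref{signlem}{\bf (ii)} and put $e=y-\bS_{s,\sigma}y$. By Lemma \ref{signlem},
\begin{align*}
&\ip{e}{\bA y}\le\frac{8\sqrt2}{100}\mu^2\le\frac{\mu^2}{8},\qquad \ip{y}{\bA e}\le\mu^2+\frac{192}{\sqrt M}\mu^2\le\frac{9\mu^2}{8},\\
&E(e)\le\|e\|\,\|\bA e\|\le\frac{8\eta}{\sqrt s}\cdot18\sqrt\sigma\,\eta\le288M^M\mu^2.
\end{align*}
Since $y'=(1-\theta)y+\theta e$, it follows that
\[
E(y')\le\Big((1-\theta)^2+\frac54\theta(1-\theta)+288M^M\theta^2\Big)\mu^2\le\Big(1-\theta+\frac\theta4+\frac\theta4\Big)\mu^2=\mu'^2.
\]
Moreover, $\|\bA y'\|\le\big(\frac1{100}+\frac{17\sqrt2}{1152}\big)\sqrt s\,\mu\le0.031\sqrt s\,\mu\le0.04\sqrt s\,\mu'$.
\end{proof}

\begin{lemma}\label{lowerlem}
There are absolute constants $r\in\mathbb{N}$ and $C_1$ such that, for every $f$ and $s>0$,
\[
F(s)\le C_1\sum_{i=0}^{r}\Phi(16^{i+4}s)+\frac12F(16^{r+4}s).
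\]
\end{lemma}
\begin{proof}
Choose $r$ with $26\sqrt2(1-\theta/2)^{r/2}\le1/2$. Put $\rho_i=16^{i+4}s$ and $\mu_i=(1-\theta/2)^{i/2}s^{-1/2}$. Let $g$ be a unit vector and $y_0=\bG_sg$. From
\[
1=s^2\|y_0\|^2+2sE(y_0)+\|\bA y_0\|^2
\]
we get $\|y_0\|\le1/s$, $E(y_0)\le\mu_0^2$ and $\|\bA y_0\|\le1\le\sqrt{\rho_0}\,\mu_0/100$. Applying Lemma \ref{descent} $r$ times gives
\[
y_{i+1}=y_i-\theta\bS_{\rho_i,\sigma_i}y_i,\qquad \rho_i\le\sigma_i\le M^{2M}\rho_i,\qquad i=0,\ldots,r-1.
\]
These vectors satisfy $\|y_i\|\le2^i/s$ for $i\le r$, and $\eta_{\rho_r}(y_r)\le\sqrt2\mu_r$.

Finish with one full step: put $\sigma_r=\rho_r$ and $g'=(\rho_r\bI+\bA)(y_r-\bS_{\rho_r,\sigma_r}y_r)$. By Lemma \ref{signlem}{\bf (i)} and the choice of $r$,
\[
\|g'\|\le(8+1+17)\sqrt{\rho_r}\,\eta_{\rho_r}(y_r)\le\tfrac12\sqrt{\rho_r/s}.
\]
We have obtained the decomposition
\begin{equation}\label{decomp}
\bG_sg=\theta\sum_{i=0}^{r-1}\bS_{\rho_i,\sigma_i}y_i+\bS_{\rho_r,\sigma_r}y_r+\bG_{\rho_r}g'.
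\end{equation}
Since $|\rho_i+\ell|\le|\sigma_i+\ell|$ and $s\le\rho_i$,
\[
\sqrt s\,|\ip{f}{\bS_{\rho_i,\sigma_i}y_i}|=\sqrt s\,\big|\ip{\bR_{\rho_i}^{\tr}(w_{\rho_i}f)}{\sigma_i(\rho_i\bI+\bC)\bR_{\sigma_i}y_i}\big|\le\sigma_i\|y_i\|\,\Phi(\rho_i)\le C_1\Phi(\rho_i)
\]
with $C_1=2^r16^{r+4}M^{2M}$. Also $\sqrt s\,|\ip{f}{\bG_{\rho_r}g'}|\le\frac12F(\rho_r)$. Take the inner product of \eqref{decomp} with $\sqrt s f$ and maximize over $g$.
\end{proof}

We now return to a general set $\cD$.

\begin{theorem}\label{mainthm}
There is an absolute constant $C_0$ such that, for every $\bA$ satisfying Assumption \ref{ass} and every $m\ge0$,
\begin{equation}\label{equiv}
C_0^{-1}(s_m\bI+|\bA|)^{-1}\preceq\bK_m(\bA)\preceq C_0(s_m\bI+|\bA|)^{-1}.
\end{equation}
If $\bA$ is invertible and $s_m\le\|\bA^{-1}\|^{-1}$, then
\[
\kappa_2\big(\bK_l^{\frac12}\bA\bK_r^{\frac12}\big)\le2C_0^2.
\]
\end{theorem}
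\begin{proof}
Fix $f$ on $\cD$ and denote
\[
\Sigma_F=\sum_{j=-\infty}^{m}F(s_j)^2,\qquad \Sigma_\Phi=\sum_{j=-\infty}^{m}\Phi(s_j)^2.
\]
Both sums converge, because $F(s)^2$ and $\Phi(s)^2$ are at most $\|f\|^2/s$.

Suppose first that $\cD=X$. The set $\{s_j:j\le m\}$ is closed under doubling, so Lemma \ref{upperlem} gives $\Sigma_\Phi\le288\Sigma_F$. Lemma \ref{lowerlem} and Minkowski's inequality give $\Sigma_F^{1/2}\le(r+1)C_1\Sigma_\Phi^{1/2}+\frac12\Sigma_F^{1/2}$. Hence
\begin{equation}\label{squarefn}
\frac{1}{4(r+1)^2C_1^2}\,\Sigma_F\le\Sigma_\Phi\le288\,\Sigma_F.
\end{equation}
For a general $\cD$, extend $V$ by a constant $\lambda$ on $X\setminus\cD$, and let $\bA^{(\lambda)}$ be the resulting matrix on $X$. By the block inversion formula, $(s\bI+\bA^{(\lambda)})^{-1}$ converges as $\lambda\to\infty$ to $\bG_s$ bordered with zeros. Its weights therefore converge to the zero extension of $w_s$. By dominated convergence, \eqref{squarefn} holds for $\bA$.

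It remains to identify the two sums. We write $\asymp$ for equality up to absolute positive factors. For $\lambda\ge0$ and $s>0$, the number $s(s+\lambda)^{-2}$ lies between one and two times $(s+\lambda)^{-1}-(2s+\lambda)^{-1}$. Telescoping gives
\begin{equation}\label{telescope}
\frac{1}{s_m+\lambda}\le\sum_{j\le m}\frac{s_j}{(s_j+\lambda)^2}\le\frac{2}{s_m+\lambda}.
\end{equation}
Since $\bG_s\bG_s^{\tr}=|s\bI+\bA|^{-2}$, Lemma \ref{matlem}{\bf (i)} and \eqref{telescope} show that
\[
\Sigma_F\asymp\ip{f}{(s_m\bI+|\bA|)^{-1}f}.
\]
For $s\ge\omega$ we have $s\le|s+\ell|\le3s$, so \eqref{wbounds} gives $\Phi(s)^2\asymp s\|(s\bI+\bD)^{-1}f\|^2$. Use \eqref{telescope} with $m=0$, together with $\bD\succeq\omega\bI$. This gives $\sum_{j\le0}\Phi(s_j)^2\asymp\ip{f}{\bD^{-1}f}$. The terms of $\Sigma_\Phi$ with $1\le j\le m$ are those in \eqref{Kdef}. Thus $\Sigma_\Phi\asymp\ip{f}{\bK_m(\bA)f}$, and \eqref{squarefn} proves \eqref{equiv}.

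If $s_m\le\|\bA^{-1}\|^{-1}$, then $|\bA|\preceq s_m\bI+|\bA|\preceq2|\bA|$, and likewise for $\bA^{\tr}$. Apply \eqref{equiv} to $\bA$ and $\bA^{\tr}$, and use Lemma \ref{matlem}{\bf (ii)}.
\end{proof}

To apply Theorem \ref{mainthm} to \eqref{aao}, put $\beta=(\hat a+\check a)/2$. Let $\bA_\beta$ be the matrix in \eqref{aao} with $a$ replaced by $\beta$. Take
\[
X=\mathbb{Z}_{2N}\times\mathbb{Z}_{J_1+1}\times\cdots\times\mathbb{Z}_{J_d+1},\qquad n\le2^{d+1}NJ,\qquad V=c.
\]
Give the rate $\beta h_i^{-2}$ to each of the two unit jumps in the $i$-th spatial direction. Give the rate $k_j$ to the jump of $j$ steps backward in time, where
\begin{equation}\label{rates}
k_j=\tau^{-\alpha}(b_{j-1}-b_j)\ge0\quad(1\le j<N),\qquad k_N=\tau^{-\alpha}b_{N-1}\ge0.
\end{equation}
The $k_j$ sum to $\tau^{-\alpha}b_0$. A backward jump of at most $N$ steps that wraps around ends outside the time levels $1,\ldots,N$. Hence $\bA_\beta$ satisfies Assumption \ref{ass}, with $\omega=\tau^{-\alpha}b_0+2\beta\sum_ih_i^{-2}$. The same embedding shows that $\bT+\bT^{\tr}\succeq{\bf O}$. Since $\bL_1\succeq4\bI$,
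\begin{equation}\label{Hlower}
\bH:=\tfrac12(\bA_\beta+\bA_\beta^{\tr})\succeq\beta[\bI_N\otimes\bL_1]_{\cD}+\diag(c)\succeq4\beta\bI+\diag(c).
\end{equation}
So $\bA_\beta$ and $\bH$ both meet the condition on $s_m$ in Theorem \ref{mainthm} if we choose
\begin{equation}\label{levels}
m=\big\lceil\log_2(\omega/(4\beta))\big\rceil.
\end{equation}
For fixed $d$, $T$ and $\beta$, this is $\mathcal{O}(\log n)$, uniformly in $\cD$, $c$ and $\alpha$.

\begin{theorem}\label{aaothm}
Let $m$ be given by \eqref{levels}, and put $\bK_r=\bK_m(\bA_\beta)$, $\bK_l=\bK_m(\bA_\beta^{\tr})$ and $\bK_H=\bK_m(\bH)$. There is an absolute constant $C$ for which the following hold.
\begin{description}
\item[(i)] If $a$ is constant, then for every $\cD$, every $c\ge0$ and every $\alpha\in(0,1]$,
\[
\kappa_2\big(\bK_l^{\frac12}\bA_a\bK_r^{\frac12}\big)\le C.
\]
\item[(ii)] If $a$ and $c$ do not depend on $t$, and $\cD=\{1,\ldots,N\}\times\cD_0$ for an arbitrary set $\cD_0$ of spatial grid points, then for every $\alpha\in(0,1]$,
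\[
\kappa_2\big(\bK_l^{\frac12}\bA_a\bK_r^{\frac12}\big)\le C\,\frac{\hat a}{\check a}.
\]
\item[(iii)] If $\alpha\in(0,1)$, then for every $\cD$, every $c\ge0$ and every $a({\bf x},t)\in[\check a,\hat a]$,
\[
\kappa_2\big(\bK_H^{\frac12}\bA_a\bK_H^{\frac12}\big)\le\frac{C}{\alpha(1-\alpha)}\,\frac{\hat a}{\check a}.
\]
\end{description}
\end{theorem}
\begin{proof}
{\bf (i)} Here $\bA_a=\bA_\beta$, and Theorem \ref{mainthm} applies.

{\bf (ii)} We have $\bA_a=\bT\otimes\bI+\bI\otimes\bB_a$ with $\bB_a=[\bL_{a,1}]_{\cD_0}+\diag(c)$, and $\frac{\check a}{\beta}\bB_\beta\preceq\bB_a\preceq\frac{\hat a}{\beta}\bB_\beta$. By Lemma \ref{matlem}{\bf (i)}, $|\bA_a|$ is within a factor $\sqrt2$ of $|\bT|\otimes\bI+\bI\otimes\bB_a$, and the same holds with $\beta$ in place of $a$. Hence
\[
\frac{\check a}{2\beta}|\bA_\beta|\preceq|\bA_a|\preceq\frac{2\hat a}{\beta}|\bA_\beta|,
\]
and likewise for the transposes. Now \eqref{equiv} and Lemma \ref{matlem}{\bf (ii)} give the bound $8C_0^2\hat a/\check a$.

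{\bf (iii)} Up to conjugation, the nonzero eigenvalues of the temporal circulant are
\[
\ell_t=\sum_{j=1}^Nk_j(1-e^{{\rm i}j\vartheta}),\qquad \pi/N\le\vartheta\le\pi.
\]
Put $p=\lfloor\pi/\vartheta\rfloor\in[1,N]$, and omit the common factor $\tau^{-\alpha}/\Gamma(2-\alpha)$ from the rates. By \eqref{rates},
\[
|\ell_t|\le\frac\pi p\sum_{j=1}^Nk_j\min\{j,p\}=\pi p^{-\alpha}.
\]
At least $p/2$ indices satisfy $p/2\le j\le p$. For them, $j\vartheta\in[\pi/4,\pi]$, so $1-\cos(j\vartheta)\ge1/4$. Bounding the second difference of $x^{1-\alpha}$ gives, for the same indices,
\[
k_j\ge\alpha(1-\alpha)(j+1)^{-1-\alpha}\ge\tfrac14\alpha(1-\alpha)p^{-1-\alpha}.
\]
Therefore $|\ell_t|\le\nu\,{\rm Re}\,\ell_t$ with $\nu=32\pi/(\alpha(1-\alpha))$.

Expand the temporal part of $\bA_a$ in the Fourier basis, and use \eqref{Hlower} and $\hat a\le2\beta$ for the rest. For all $y$ and $z$ on $\cD$, we obtain
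\[
|\ip{z}{\bA_ay}|\le(\nu+2)\|z\|_{\bH}\|y\|_{\bH},\qquad \ip{y}{\bA_ay}\ge\frac{\check a}{\beta}\|y\|_{\bH}^2.
\]
Thus $\kappa_2(\bH^{-1/2}\bA_a\bH^{-1/2})\le(\nu+2)\hat a/\check a$. By \eqref{equiv} for $\bH$, replacing $\bH^{-1}$ by $\bK_H$ costs a factor of at most $2C_0^2$.
\end{proof}

The standard estimate for conjugate gradients \cite[Theorem 38.5]{tb} now gives the convergence rate.

\begin{corollary}\label{ncg}
Let $\kappa_*$ be the bound in Theorem \ref{mainthm} or in one of the cases of Theorem \ref{aaothm}. Apply conjugate gradients to the normal equations (NCG) of the corresponding preconditioned system. After $i$ steps, the norm of the preconditioned residual is at most $2\big(\frac{\kappa_*-1}{\kappa_*+1}\big)^i$ times its initial value. This rate does not depend on the grid or on the domain.
\end{corollary}

\section{The Implementation}\label{implsec}
We count operations in exact arithmetic, and we assume that $m\ge1$.

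The NCG iteration for \eqref{twosided} is equivalent to conjugate gradients for
\[
\bA^{\tr}\bK_l\bA{\bf u}=\bA^{\tr}\bK_l{\bf f},
\]
with multiplication by $\bK_r$ as the preconditioning step. It minimizes $\|{\bf f}-\bA{\bf u}\|_{\bK_l}$ over the Krylov subspace, and it uses only products with $\bA$, $\bA^{\tr}$, $\bK_l$ and $\bK_r$. Given the weights, a product $\bK_rf$ is formed as follows.
\begin{align*}
&{\rm Step~1}:\quad \text{Form } f_j=w_{s_j}f \text{ and extend it by zero to } X,\quad j=1,\ldots,m.\\
&{\rm Step~2}:\quad \text{Multiply the Fourier coefficients of } f_j \text{ by } s_j|s_j+\ell|^{-2} \text{ to obtain } g_j.\\
&{\rm Step~3}:\quad \text{Return } \bD^{-1}f+\textstyle\sum_{j=1}^mw_{s_j}g_j \text{ on } \cD.
\end{align*}
The product $\bK_lf$ is formed in the same way. One iteration thus takes $\mathcal{O}(mn\log n)$ flops. All scales and all time levels are processed simultaneously, and the parallel depth is $\mathcal{O}(\log(mn))$.

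Next we compute the weights. They are needed only approximately, and the accuracy can be checked from the residual.

\begin{lemma}\label{inexact}
Suppose that the vectors $\tilde w_1,\ldots,\tilde w_m$ on $\cD$ satisfy
\begin{equation}\label{stop}
\big\|\bD^{-\frac12}\big(s_j{\bf 1}-(s_j\bI+\bA)\tilde w_j\big)\big\|\le4^{-j-1}\sqrt{s_j}.
\end{equation}
Define $\tilde\bK_m(\bA)$ by \eqref{Kdef} with $\tilde w_j$ in place of $w_{s_j}$. Then $\frac14\bK_m(\bA)\preceq\tilde\bK_m(\bA)\preceq\frac94\bK_m(\bA)$.
\end{lemma}
\begin{proof}
Put $e_j=w_{s_j}-\tilde w_j$. Since $\omega=2^js_j$,
\[
\|e_j\|_{\bD}^2\le2^j\ip{e_j}{(s_j\bI+\bA)e_j}\le2^j\|e_j\|_{\bD}\cdot4^{-j-1}\sqrt{s_j}.
\]
Hence $\|e_j\|_{\bD}\le2^{-j-2}\sqrt{s_j}$, and
\[
\sqrt{s_j}\,\|\bR_{s_j}^{\tr}(e_jf)\|\le s_j^{-\frac12}\|e_j\|_{\bD}\|\bD^{-\frac12}f\|\le2^{-j-2}\|f\|_{\bK_m(\bA)}.
\]
Now $\|f\|_{\bK_m(\bA)}$ is the Euclidean norm of the vector obtained by stacking $\bD^{-1/2}f$ and the vectors $\sqrt{s_j}\bR_{s_j}^{\tr}(w_{s_j}f)$. Changing the weights changes this vector by at most half of its norm.
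\end{proof}

Using such weights therefore multiplies the condition number bounds of Section \ref{mainsec} by at most $9$.

\begin{theorem}\label{costthm}
Let $\bA$ satisfy Assumption \ref{ass}. Weights satisfying \eqref{stop} for $\bA$ and for $\bA^{\tr}$ can be computed deterministically by $\mathcal{O}(m(m+\log n))$ NCG iterations in total, and hence with
\[
\mathcal{O}\big(m^2(m+\log n)\,n\log n\big)
\]
flops. The implied constants are absolute.
\end{theorem}
\begin{proof}
We proceed in the order $j=1,\ldots,m$, starting from $\tilde\bK_0=\bD^{-1}$. Suppose that $\tilde\bK_{j-1}(\bA)$ and $\tilde\bK_{j-1}(\bA^{\tr})$ are available. Note that $s_{j-1}=2s_j$. By \eqref{equiv}, Lemma \ref{inexact} and Lemma \ref{matlem}{\bf (i)}, these matrices are equivalent with absolute constants to $|s_j\bI+\bA|^{-1}$ and $|s_j\bI+\bA^{\tr}|^{-1}$. By Lemma \ref{matlem}{\bf (ii)}, they precondition the system $(s_j\bI+\bA)w=s_j{\bf 1}$ to a condition number bounded by an absolute constant.

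Start NCG from zero. By \eqref{equiv} and Lemma \ref{inexact}, the initial residual has $\tilde\bK_{j-1}(\bA^{\tr})$-norm $\mathcal{O}(\sqrt{s_jn})$. This norm dominates the one in \eqref{stop}, because $\tilde\bK_{j-1}(\bA^{\tr})\succeq\bD^{-1}$. So \eqref{stop} holds after $\mathcal{O}(j+\log n)$ iterations. The weight for $\bA^{\tr}$ is obtained by exchanging the two sides. Summing over $j$ proves the theorem.
\end{proof}

For \eqref{aao} with fixed $d$, $T$ and $\beta$, we have $n=\mathcal{O}(NJ)$ and $m=\mathcal{O}(\log n)$. The set-up then takes $\mathcal{O}(n\log^4n)$ flops and has depth $\mathcal{O}(\log^3n)$. Each subsequent iteration takes $\mathcal{O}(n\log^2n)$ flops and has depth $\mathcal{O}(\log n)$.

Theorem \ref{aaothm}{\bf (iii)} degenerates at the ends of the range of $\alpha$. An outer iteration gives a cost bound that is uniform in $\alpha$ for all the data.

\begin{theorem}\label{nested}
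Let $\cD$, $c\ge0$, $a({\bf x},t)\in[\check a,\hat a]$ and $\alpha\in(0,1]$ be arbitrary. Put $\chi=\hat a/\check a$, and let $m$ be given by \eqref{levels}. After the set-up of Theorem \ref{costthm} for $\bA_\beta$, and for any $\varepsilon\in(0,\frac12)$, a vector $\tilde{\bf u}$ with $\|\tilde{\bf u}-{\bf u}\|_{\bH}\le\varepsilon\|{\bf u}\|_{\bH}$ for the solution ${\bf u}$ of \eqref{aao} can be computed by
\[
\mathcal{O}\big(\chi\,(m+\log\chi)\log(1/\varepsilon)\big)
\]
NCG iterations, each of $\mathcal{O}(mn\log n)$ flops. The implied constants are absolute.
\end{theorem}
\begin{proof}
Start from $\tilde{\bf u}=0$. Given $\tilde{\bf u}$, put $e={\bf u}-\tilde{\bf u}$ and $z=\bA_\beta^{-1}({\bf f}-\bA_a\tilde{\bf u})$. The matrix $\bA_\beta-\bA_a$ is symmetric, and \eqref{Hlower} gives $\pm(\bA_\beta-\bA_a)\preceq\frac{\chi-1}{\chi+1}\bH$. Therefore
\[
\|e-z\|_{\bH}^2=\ip{e-z}{(\bA_\beta-\bA_a)e}\le\frac{\chi-1}{\chi+1}\|e-z\|_{\bH}\|e\|_{\bH}.
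\]
In particular, $\|z\|_{\bH}\le2\|e\|_{\bH}$. Suppose that $\|z-\tilde z\|_{\bH}\le\|z\|_{\bH}/(2\chi+2)$. Then adding $\tilde z$ to $\tilde{\bf u}$ multiplies the $\bH$-norm of the error by at most $1-1/(\chi+1)$. So $\mathcal{O}(\chi\log(1/\varepsilon))$ such corrections suffice.

We compute $\tilde z$ by NCG for $\bA_\beta$, starting from zero. By \eqref{Hlower} and \eqref{levels}, $\bH\succeq2^{-m}\bD$. Also $\|\bD^{-1/2}\bA_\beta\bD^{-1/2}\|\le2$. By \eqref{wbounds}, the exact weights satisfy $w_{s_j}^2\le2\omega/(\omega+V)$ for $j\ge1$. With Lemma \ref{inexact}, this gives $\bD^{-1}\preceq\tilde\bK_l\preceq2^{m+4}\bD^{-1}$. These bounds and $\|y\|_{\bH}^2=\ip{y}{\bA_\beta y}$ imply that, for every $y$,
\[
2^{-m/2}\|y\|_{\bH}\le\|\bA_\beta y\|_{\tilde\bK_l}\le2^{m+3}\|y\|_{\bH}.
\]
By Corollary \ref{ncg} and Lemma \ref{inexact}, each correction takes $\mathcal{O}(m+\log\chi)$ iterations.
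\end{proof}

\section{Examples}\label{exsec}
The first two examples show other matrices that the theorems cover. The third shows that the weights cannot be omitted.

\begin{example}{\rm
The system \eqref{aao} approximates the boundary by a staircase. The symmetric second-order scheme of Gibou et al.\ \cite{gibou} uses the true position of the boundary. If the boundary cuts a grid edge at a fraction $\zeta\in(0,1]$ of its length, the contribution $a/h_i^2$ of that edge to the diagonal becomes $a/(\zeta h_i^2)$. This adds a nonnegative diagonal matrix, which can be included in $c$. Hence our condition number bounds and operation counts hold for this scheme, however small the fractions $\zeta$ are.
}\end{example}

\begin{example}{\rm
Consider a $d$-level Toeplitz matrix $(t_{x-y})$ on a grid of size $J_1\times\cdots\times J_d$, with $t_z\le0$ for $z\ne0$ and $t_0\ge\sum_{z\ne0}|t_z|>0$. Take $X=\prod_i\mathbb{Z}_{2J_i}$ and $k(z)=-t_{-z}$, and include $t_0-\omega$ in $V$. Then Assumption \ref{ass} holds for every principal submatrix plus any nonnegative diagonal matrix. This covers upwind convection--diffusion with constant coefficients at every P\'eclet number. It also covers shifted Gr\"unwald discretizations of space-fractional diffusion of order in $(1,2)$, with unequal constant left and right coefficients \cite{mt}. The bound of Theorem \ref{mainthm} is the same for all invertible matrices of this kind. Only the number of scales $m$ changes.
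}\end{example}

\begin{example}{\rm
Let $\bA$ be the one-dimensional Dirichlet Laplacian. That is, $X=\mathbb{Z}_{J+1}$, $\cD=X\setminus\{0\}$, $V=0$ and $k(\pm1)=h^{-2}$, where $h=1/(J+1)$ and $J\ge2$. Choose $m$ with $2<s_m\le4$, and let $\bK'$ be \eqref{Kdef} with all weights replaced by $1$. For the first coordinate vector $e_1$, the constant Fourier mode gives $\ip{e_1}{\bK'e_1}\ge h/4$, whereas $\ip{e_1}{\bA^{-1}e_1}\le h^2$. On the other hand, $\bK'\preceq\bI$ and $\|\bA^{-1}\|\ge\pi^{-2}$. Hence
\[
\kappa_2\big(\bK'^{\frac12}\bA\bK'^{\frac12}\big)\ge\frac{1}{4\pi^2h},
\]
even though the domain is an interval.
}\end{example}

\section{Concluding Remarks and Open Problems}\label{conclsec}
Circulant filters scaled by survival probabilities give a two-sided preconditioner with an absolutely bounded condition number for every invertible matrix satisfying Assumption \ref{ass}. For the Dirichlet problem \eqref{aao}, this removes the restriction to rectangular domains in \cite{lnz} without any geometric hypothesis. It also gives a deterministic PinT solver on arbitrary moving domains, whose cost is nearly linear in $NJ$ for bounded $\hat a/\check a$, uniformly in $\alpha\in(0,1]$. The following questions remain.
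\begin{description}
\item[$\bullet$] The constant in the upper bound of \eqref{squarefn} is $288$, but the one in the lower bound is astronomically large. Our proof establishes uniformity and does not predict iteration counts. We report no numerical experiments, and the best value of $C_0$ is unknown.
\item[$\bullet$] An iteration costs a logarithmic factor more than the method of \cite{lnz} on a box. The cost is also measured by the enclosing grid, which may be much larger than $\cD$.
\item[$\bullet$] Our variable-coefficient bounds grow with $\hat a/\check a$. We have not addressed the other open problem of \cite{lnz}, which concerns large contrast and vanishing coefficients.
\item[$\bullet$] The proof uses both the signs and the translation invariance of the stencil. Graded time meshes, schemes with positive off-diagonal entries, and Neumann conditions on an irregular boundary are not covered.
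\end{description}

\begin{thebibliography}{99}
\bibitem{bgr} K. Bogdan, T. Grzywny and M. Ryznar. Heat kernel estimates for the fractional Laplacian with Dirichlet conditions. \emph{Ann. Probab.}, 38:1901--1923, 2010.
\bibitem{bpx} J. H. Bramble, J. E. Pasciak and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55:1--22, 1990.
\bibitem{brezina} M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick and J. Ruge. Adaptive smoothed aggregation ($\alpha$SA). \emph{SIAM J. Sci. Comput.}, 25:1896--1920, 2004.
\bibitem{bdgg} B. L. Buzbee, F. W. Dorr, J. A. George and G. H. Golub. The direct solution of the discrete Poisson equation on irregular regions. \emph{SIAM J. Numer. Anal.}, 8:722--736, 1971.
\bibitem{cohen} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{Proc. FOCS}, 2018. arXiv:1811.10722.
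\bibitem{fm} M. Filoche and S. Mayboroda. Universal mechanism for Anderson and weak localization. \emph{Proc. Natl. Acad. Sci. USA}, 109:14761--14766, 2012.
\bibitem{gibou} F. Gibou, R. P. Fedkiw, L.-T. Cheng and M. Kang. A second-order-accurate symmetric discretization of the Poisson equation on irregular domains. \emph{J. Comput. Phys.}, 176:205--227, 2002.
\bibitem{gwx} L. Grasedyck, L. Wang and J. Xu. A nearly optimal multigrid method for general unstructured grids. arXiv:1410.2153, 2014.
\bibitem{hs} W. Hackbusch and S. A. Sauter. Composite finite elements for the approximation of PDEs on domains with complicated micro-structures. \emph{Numer. Math.}, 75:447--472, 1997.
\bibitem{hrw} K. H\"ollig, U. Reif and J. Wipper. Weighted extended B-spline approximation of Dirichlet problems. \emph{SIAM J. Numer. Anal.}, 39:442--462, 2001.
\bibitem{ky} R. Kornhuber and H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. \emph{Contemp. Math.}, 180:49--60, 1994.
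\bibitem{ldh} X.-L. Lin, J. Dong and S. Hon. A single-sided all-at-once preconditioning for linear system from a non-local evolutionary equation with weakly singular kernels. arXiv:2404.13974, 2024.
\bibitem{lnz} X.-L. Lin, M. K. Ng and Y. Zhi. A parallel-in-time two-sided preconditioning for all-at-once system from a non-local evolutionary equation with weakly singular kernel. \emph{J. Comput. Phys.}, 434:110221, 2021.
\bibitem{linxu} Y. Lin and C. Xu. Finite difference/spectral approximations for the time-fractional diffusion equation. \emph{J. Comput. Phys.}, 225:1533--1552, 2007.
\bibitem{mt} M. M. Meerschaert and C. Tadjeran. Finite difference approximations for two-sided space-fractional partial differential equations. \emph{Appl. Numer. Math.}, 56:80--90, 2006.
\bibitem{mmp} P. Michel, S. Mischler and B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.}, 84:1235--1260, 2005.
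\bibitem{ns} M. Neum\"uller and I. Smears. Time-parallel iterative solvers for parabolic evolution equations. \emph{SIAM J. Sci. Comput.}, 41:C28--C51, 2019.
\bibitem{nsv} D. Noutsos, S. Serra Capizzano and P. Vassalos. Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate. \emph{Theoret. Comput. Sci.}, 315:557--579, 2004.
\bibitem{sunwu} Z.-Z. Sun and X. Wu. A fully discrete difference scheme for a diffusion-wave system. \emph{Appl. Numer. Math.}, 56:193--209, 2006.
\bibitem{tb} L. N. Trefethen and D. Bau. \emph{Numerical Linear Algebra}. SIAM, 1997.
\bibitem{var} N. Th. Varopoulos. Gaussian estimates in Lipschitz domains. \emph{Canad. J. Math.}, 55:401--431, 2003.
\bibitem{ys} H. Yserentant. Coarse grid spaces for domains with a complicated boundary. \emph{Numer. Algorithms}, 21:387--392, 1999.
\bibitem{zhao} Y.-L. Zhao, J. Wu, X.-M. Gu and H. Li. On the bilateral preconditioning for an L2-type all-at-once system arising from time-space fractional Bloch--Torrey equations. \emph{Comput. Math. Appl.}, 148:200--210, 2023.
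\end{thebibliography}
\end{document}
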